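# A SHORT PROOF OF THE LAW OF LARGE NUMBERS FOR HYBRID MONTE CARLO WITH BOUNDED LIPSCHITZ FORCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cancès, Legoll and Stoltz proved a Law of Large Numbers for the Hybrid Monte Carlo scheme, for almost every starting point, when the potential energy is bounded from above and has a Lipschitz gradient. We derive this result from Birkhoff's theorem and an integration by parts, without constructing any trajectory between prescribed positions. The proof applies to bounded Lipschitz forces, on a flat torus or on the whole space, whenever the canonical measure is finite. It treats the exact flow and the velocity-Verlet flow together, for any integration time. The same formula gives their theorem on the exact flow with random integration times, in which the Lipschitz force may be unbounded and the integration time takes arbitrarily small values.

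**Mathematics Subject Classification.** 65C05, 65C40, 37M25, 82B80.

**Keywords and phrases.** Hybrid Monte Carlo, canonical ensemble, Law of Large Numbers, Poisson bracket.

---

Equilibrium properties of a molecular system at inverse temperature $\beta>0$ are averages with respect to the canonical measure

$$d\mu=Z^{-1}e^{-\beta H(q,p)}\,dq\,dp,\qquad H(q,p)=\tfrac12\,p^TM^{-1}p+V(q),$$

where $M$ is the constant mass matrix and $V$ is the potential energy. The momentum $p$ belongs to $\mathbb R^d$. The position $q$ belongs to $\mathcal M=\mathbb R^d/\Lambda$, where $\Lambda$ is a discrete subgroup of $\mathbb R^d$. This includes periodic boundary conditions ($\mathcal M=\mathbb T^d$) and the whole space ($\Lambda=\{0\}$). We assume throughout that

$$V\in C^1(\mathcal M),\qquad \nabla V\text{ is Lipschitz with constant }L,\qquad e^{-\beta V}\in L^1(\mathcal M).\tag{1}$$

The last condition only says that $\mu$ and its position marginal $d\pi=Z_q^{-1}e^{-\beta V(q)}dq$ exist as probability measures. It is also a standing assumption in [1].

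The Hybrid Monte Carlo (HMC) method [3] generates a Markov chain $(q^n)_{n\ge0}$ by repeatedly drawing a Gaussian momentum and following the Hamiltonian dynamics during a time $\tau$. We say that the *Law of Large Numbers* (LLN) holds if, for every $A\in L^1(\pi)$ and for almost every starting point $q^0\in\mathcal M$,

$$\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}A(q^n)=\int_{\mathcal M}A\,d\pi\qquad\text{a.s.}\tag{2}$$

The main theoretical result of Cancès, Legoll and Stoltz [1] is that (2) holds in the three situations of Table 1. This article gives one short proof for the three of them, under assumptions implied by those of [1].

TABLE 1. Assumptions for the LLN, in addition to (1).

| Flow | Integration time | In [1] | In this article |
|---|---|---|---|
| Exact | Fixed, arbitrary | $V$ bounded from above (Thm. 7) | $V$ bounded from above, or $\nabla V$ bounded (Thm. 1) |
| Velocity-Verlet | Fixed, arbitrary | $V$ bounded from above (Thm. 9) | $V$ bounded from above, or $\nabla V$ bounded (Thm. 1) |
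| Exact | Random | $V\in C^2$, and $\tau$ has a positive continuous density on $\mathbb R_+$ (Thm. 10) | $\mathbb P(\tau<\varepsilon)>0$ for all $\varepsilon>0$ (Thm. 2) |

Let $Q(q,p)$ be the position reached at time $\tau$ from $(q,p)$. Earlier work is based on solving the equation $Q(q,p)=q'$ for $p$. Schütte [12] obtained (2) by assuming local invertibility of $Q(q,\cdot)$ and a mixing condition. The proof in [1] removes these assumptions in three steps:

1. The equation is solved for every $q'$. This is done by minimizing the action in $H^1$ for the exact flow, by minimizing a discrete action for the Verlet flow, and by the implicit function theorem for random times.
2. Every set of positive measure is shown to be accessible, using the behaviour of the Hausdorff measure under Lipschitz maps, or Jacobian estimates.
3. The LLN is taken from the recurrence theory of irreducible chains [11].

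Durmus, Moulines and Saksman [5] extended the result for the Verlet flow to Lipschitz forces on $\mathbb R^d$ that grow at most like $|q|^\gamma$ with $\gamma<1$. They use topological degree in place of minimization, and they also prove that compact sets are small. See [4] for further developments. More direct arguments are known under extra assumptions: a short integration time [5], a positive probability of making a single Verlet step [9], or, for the convergence of densities in Lebesgue spaces, the surjectivity of $Q(q,\cdot)$ taken as a hypothesis [7].

None of the three steps is used here. By a classical consequence of Birkhoff's theorem, it is enough to show that a bounded function satisfying $h(Q(q,p))=h(q)$ almost everywhere is constant. The reason is easily seen when $h$ and $V$ are smooth and the force is bounded. Since the flow is symplectic, $Q_j$ Poisson commutes with $h(Q)$, hence with $h(q)$. This means that

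$$\nabla h(q)\cdot\nabla_pQ_j(q,p)=0,$$

so that $Q(q,t\nabla h(q))$ does not depend on $t$. But $Q(q,t\nabla h(q))=q+\tau t\nabla h(q)+O(1)$, and therefore $\nabla h(q)=0$. The proof below is the weak form of this observation, which we have not found in earlier work on HMC.

Section 1 describes the schemes and recalls the reduction to invariant functions. Section 2 contains the integration by parts and the two theorems. Section 3 discusses the scope of the argument.

## 1. THE HYBRID MONTE CARLO CHAIN

### 1.1. Presentation of the schemes

The change of variables $(q,p)\mapsto(M^{1/2}q,M^{-1/2}p)$ preserves our assumptions and the form of the schemes, so we take $M=\mathrm{Id}$. Functions on $\mathcal M$ are identified with $\Lambda$-periodic functions on $\mathbb R^d$, and trajectories are lifted to $\mathbb R^d$.

For $\tau>0$, we denote by $(Q,P)$ the image of $(q,p)\in\mathbb R^{2d}$ under one of the following maps.

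- **Exact flow.** This is the flow at time $\tau$ of $\dot q=p$, $\dot p=-\nabla V(q)$.
- **Velocity-Verlet flow.** Here $\tau=k\Delta t$, where the integer $k\ge1$ and the time step $\Delta t>0$ are arbitrary. The map consists of $k$ repetitions of the three updates

$$p\leftarrow p-\tfrac{\Delta t}{2}\nabla V(q),\qquad q\leftarrow q+\Delta t\,p,\qquad p\leftarrow p-\tfrac{\Delta t}{2}\nabla V(q).\tag{3}$$

**Algorithm 1.1** (HMC). *Given $q^n=q$,*

1. *draw $p$ from the centered Gaussian law with covariance $\beta^{-1}\mathrm{Id}$, and compute $(Q,P)$;*
2. *with probability $\alpha(q,p)=\min\{1,e^{-\beta(H(Q,P)-H(q,p))}\}$, set $q^{n+1}=Q$ modulo $\Lambda$; otherwise set $q^{n+1}=q$.*

In Random Time HMC [10], the time $\tau$ is drawn independently at each iteration from a fixed law $\mathcal T$ on $(0,\infty)$.

Note that $\alpha>0$ everywhere, and that $\alpha=1$ for the exact flow. The invariance of $\pi$ is standard [3]. Indeed, $(q,p)\mapsto(Q,-P)$ is a volume-preserving involution of $\mathcal M\times\mathbb R^d$, so it preserves the measure

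$$\alpha\,d\mu=Z^{-1}\min\{e^{-\beta H(q,p)},e^{-\beta H(Q,P)}\}\,dq\,dp.$$

Since it exchanges $q$ and $Q$, detailed balance holds. This remains true after averaging over $\tau$.

### 1.2. Reduction to invariant functions

We write $\mathbb P_\pi$ and $\mathbb E_\pi$ for the chain with initial law $\pi$, and $\mathbb E_q$ for the chain started at $q$. The next lemma is classical (see [2], Chap. 5, and [6] for a recent account of this route to the LLN). We include its proof, which uses two textbook theorems.

- *Birkhoff's theorem.* The empirical means of a stationary integrable sequence converge a.s. and in $L^1$.
- *Lévy's theorem.* If $W$ is a bounded measurable function of $(q^n)_{n\ge0}$, then $\mathbb E(W\mid q^0,\dots,q^n)\to W$ a.s. and in $L^1$.

**Lemma 1** (criterion for the LLN). *Suppose that every bounded Borel function $h$ on $\mathcal M$ with $\mathbb E_\pi|h(q^1)-h(q^0)|=0$ is constant almost everywhere. Then the LLN holds.*

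*Proof.* Let $Y$ be the upper limit of the means in (2). It is a shift-invariant function of the path. By Birkhoff's theorem, the means converge $\mathbb P_\pi$-a.s. to $Y$, and $\mathbb E_\pi Y=\int A\,d\pi$.

Set $W=\arctan Y$ and $h(q)=\mathbb E_qW$. By shift invariance, the Markov property and Lévy's theorem,

$$h(q^n)=\mathbb E_\pi(W\mid q^0,\dots,q^n)\longrightarrow W\qquad\text{in }L^1(\mathbb P_\pi).$$

Stationarity gives $\mathbb E_\pi|h(q^1)-h(q^0)|=\mathbb E_\pi|h(q^{n+1})-h(q^n)|\to0$. Hence $h$ is constant almost everywhere, so $W$ and $Y$ are $\mathbb P_\pi$-a.s. constant. Thus (2) holds under $\mathbb P_\pi$. We conclude by conditioning on $q^0$, since $\pi$ has a positive density. $\square$

## 2. CONVERGENCE ALONG ONE REALIZATION

### 2.1. Comparison with the free motion

Define the remainder $r$ by

$$Q(q,p)=q+\tau p+r(q,p).$$

**Lemma 2** (remainder – both flows). *Assume (1). Then*

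$$|r(q,p)|\le\frac{\tau^2}{2}\max_x|\nabla V(x)|,\qquad \operatorname{Lip}(r)\le\frac{\tau^2}{2}\,L\,e^{(1+L)\tau},$$

*where $x$ ranges over the positions visited up to time $\tau$ from $(q,p)$.*

*Proof.* Denote the visited positions by $x(s)$ for the exact flow and by $x_0,\dots,x_k$ for the Verlet flow. Integrating twice, or summing twice, gives respectively

$$r=-\int_0^\tau(\tau-s)\nabla V(x(s))\,ds,\qquad r=-\Delta t^2\Big(\frac k2\nabla V(x_0)+\sum_{i=1}^{k-1}(k-i)\nabla V(x_i)\Big).$$

In both formulas the total weight is $\tau^2/2$. Moreover, each visited position is an $e^{(1+L)\tau}$-Lipschitz function of $(q,p)$. For the exact flow this is Gronwall's lemma. For the Verlet flow, one step (3) has Lipschitz constant at most $(1+L\Delta t/2)^2(1+\Delta t)\le e^{(1+L)\Delta t}$. Both bounds follow. $\square$

### 2.2. An integration by parts formula

The Poisson bracket is $\{a,b\}=\nabla_qa\cdot\nabla_pb-\nabla_pa\cdot\nabla_qb$. When $a,b$ are smooth and $b$ has compact support, its integral over $\mathbb R^{2d}$ vanishes, because

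$$\{a,b\}=\operatorname{div}_p(b\,\nabla_qa)-\operatorname{div}_q(b\,\nabla_pa).$$

When $V$ is smooth, the exact and Verlet flows are symplectic, that is, they preserve Poisson brackets ([8], Chaps. VI and VII). In particular,

$$\{Q_i,Q_j\}=0,\qquad 1\le i,j\le d.\tag{4}$$

**Lemma 3** (invariant functions – both flows). *Assume (1). Let $h$ be a bounded Borel function on $\mathbb R^d$ such that $h(Q(q,p))=h(q)$ for almost every $(q,p)$. Then, for $1\le j\le d$ and all $\varphi,\chi\in C_c^\infty(\mathbb R^d)$ with $\int\chi=1$,*

$$\tau\int h\,\partial_j\varphi\,dq=\iint h(q)\,\nabla_q\big(\varphi(q)\,r_j(q,p)\big)\cdot\nabla\chi(p)\,dq\,dp.\tag{5}$$

*Proof.* Set $f(q,p)=\varphi(q)\chi(p)$. We first show that, for every bounded Borel function $g$,

$$\iint g(Q)\,\{Q_j,f\}\,dq\,dp=0.\tag{6}$$

Let $g\in C_c^\infty(\mathbb R^d)$. If $V$ is smooth, then $\{Q_j,g(Q)\}=0$ by (4). The integrand is therefore $\{Q_j,g(Q)f\}$, whose integral vanishes.

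For general $V$, we use a standard mollification. The mollified forces are $L$-Lipschitz and converge uniformly. By Gronwall's lemma, or by induction on the Verlet steps, the corresponding maps $Q^\varepsilon$ converge uniformly to $Q$. They have a common Lipschitz constant, so $\{Q_j^\varepsilon,f\}\to\{Q_j,f\}$ weakly-$*$ in $L^\infty$, with supports in a fixed compact set. Since $g(Q^\varepsilon)\to g(Q)$ uniformly, (6) passes to the limit.

Thus the image under $Q$ of the finite signed measure $\{Q_j,f\}\,dq\,dp$ vanishes on $C_c^\infty(\mathbb R^d)$. This image is therefore zero, which is (6) for all bounded Borel $g$.

Now take $g=h$ in (6) and replace $h(Q)$ by $h(q)$. We have

$$\{Q_j,f\}=\varphi\,\partial_j\chi-\tau\chi\,\partial_j\varphi+\varphi\,\nabla_qr_j\cdot\nabla\chi-\chi\,\nabla_pr_j\cdot\nabla\varphi.$$

We integrate in $p$. The first term disappears, and an integration by parts in the last one gives

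$$\int\{Q_j,f\}\,dp=-\tau\,\partial_j\varphi+\int\big(\varphi\,\nabla_qr_j+r_j\nabla\varphi\big)\cdot\nabla\chi\,dp.$$

Multiplying by $h(q)$ and integrating in $q$ yields (5). $\square$

With $C=\|h\|_\infty(\|\varphi\|_{L^1}+\|\nabla\varphi\|_{L^1})$, formula (5) implies

$$\Big|\int h\,\partial_j\varphi\,dq\Big|\le\frac C\tau\Big(\operatorname{Lip}(r)+\sup_{\operatorname{supp}\varphi\times\operatorname{supp}\chi}|r|\Big)\,\|\nabla\chi\|_{L^1}.\tag{7}$$

The left-hand side depends neither on $\chi$ nor on $\tau$. We can therefore prove that it vanishes by spreading out $\chi$, or by letting $\tau$ tend to zero.

### 2.3. Fixed integration time

**Theorem 1.** *Assume (1), and assume that $V$ is bounded from above or that $\nabla V$ is bounded. Then the LLN holds for Algorithm 1.1, both for the exact flow with any $\tau>0$ and for the velocity-Verlet flow with any $\Delta t>0$ and $k\ge1$.*

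*Proof.* If $V$ is bounded from above, the integrability of $e^{-\beta V}$ forces $\mathcal M$ to have finite volume. Then $\mathcal M$ is a torus, so $\nabla V$ is bounded in this case too. By Lemma 2, $r$ is bounded and Lipschitz on $\mathbb R^{2d}$.

Let $h$ be a bounded Borel function on $\mathcal M$ such that

$$0=\mathbb E_\pi|h(q^1)-h(q^0)|=\int|h(Q)-h(q)|\,\alpha\,d\mu.$$

Since $\alpha\,d\mu$ has a positive density, $h(Q)=h(q)$ almost everywhere, and (7) applies. Fix $\varphi$ and $\chi$, and use (7) with $\chi_R(p)=R^{-d}\chi(p/R)$. As $\|\nabla\chi_R\|_{L^1}=R^{-1}\|\nabla\chi\|_{L^1}$, letting $R\to\infty$ gives $\int h\,\partial_j\varphi\,dq=0$.

This holds for all $j$ and $\varphi$. Hence $\nabla h=0$ in the sense of distributions, and $h$ is constant almost everywhere. Lemma 1 concludes the proof. $\square$

Theorem 1 contains Theorems 7 and 9 of [1].

**Remark 1.** The same proof works if, in addition to (1), one only assumes $|\nabla V(q)|=o(|q|)$ at infinity. Indeed, the positions visited from $\operatorname{supp}\varphi\times\operatorname{supp}\chi_R$ are $O(R)$, so the supremum in (7) is $o(R)$ by Lemma 2. Assumption (1) alone is not sufficient. For the exact flow with $V(q)=|q|^2/2$ and $\tau=2\pi$, one has $Q=q$ and the chain never moves [1, 10].

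### 2.4. Random integration time

**Theorem 2.** *Assume (1), and let $\mathcal T$ be a probability measure on $(0,\infty)$ with $\mathcal T((0,\varepsilon))>0$ for every $\varepsilon>0$. Then the LLN holds for Random Time HMC with the exact flow and time law $\mathcal T$.*

*Proof.* We write $Q_\tau$ and $r_\tau$ to show the dependence on $\tau$. Let $h$ be a bounded Borel function on $\mathcal M$ such that

$$0=\mathbb E_\pi|h(q^1)-h(q^0)|=\iint|h(Q_\tau)-h(q)|\,d\mu\,d\mathcal T(\tau).$$

Then (7) holds for $\mathcal T$-almost every $\tau$, hence along a sequence $\tau\to0$.

Fix $\varphi$ and $\chi$. Up to time $1$, the trajectories starting from $\operatorname{supp}\varphi\times\operatorname{supp}\chi$ stay in a compact set. By Lemma 2, both terms involving $r_\tau$ in (7) are $O(\tau^2)$, so the right-hand side is $O(\tau)$. Hence $\int h\,\partial_j\varphi\,dq=0$ for all $j$ and $\varphi$. Again $h$ is constant almost everywhere, and Lemma 1 applies. $\square$

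A $C^2$ potential with bounded Hessian has a Lipschitz gradient, so Theorem 2 contains Theorem 10 of [1].

## 3. CONCLUSION AND PROSPECTS

The three Laws of Large Numbers of [1] follow from formula (5) and the ergodic theorem. Apart from the invariance of $\pi$, the proof uses two properties of the dynamics: the final positions Poisson commute, and they differ from those of the free motion by a controlled remainder. The exact and Verlet flows share these properties, which is why they need no separate treatment.

The argument is qualitative. It bypasses, and does not reprove, the accessibility of all sets of positive measure. That property remains the route by which [1, 5] obtain convergence in total variation from a deterministic starting point. On the other hand, (5) holds for every Lipschitz force, and it only involves trajectories starting from a compact set. It would be interesting to know whether a local version can be used for singular potentials such as the Lennard-Jones interaction, which are not covered here.
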